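# One Limit Suffices for Koopman Learning of Continuously Differentiable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colbrook, Mezić and Stepanenko proved that a single sequence of algorithms learns the approximate point spectrum of a Koopman operator from snapshots, provided that the map preserves the measure and has a known modulus of continuity. Without measure preservation, they exhibited a class on which no sequence can guarantee success with probability above $1/2$. We strengthen both statements. One deterministic sequence learns the spectrum of *every* $C^1$ map of a closed connected manifold whose Koopman operator is bounded. The map may be dissipative and non-invertible, and no bound on it need be known. The same holds on the interval and on trapping regions. These results follow from a theorem on compact metric spaces that contains the earlier positive result, including its error control. Continuity of the derivative cannot be relaxed, even at one point. Among everywhere differentiable bi-Lipschitz maps that are smooth away from a prescribed point, every randomized sequence of algorithms fails *with probability one* on some input. We also show that our condition at the boundary of the state space cannot be omitted.

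**Keywords** – Koopman operators, dissipative systems, spectra, SCI hierarchy, randomized algorithms

The Koopman operator describes a nonlinear system through its linear action on observables [2], and its spectrum is a standard target of data-driven modeling [3]. Finite matrix approximations such as EDMD [4] can produce spurious eigenvalues and miss true ones. Residual methods [5] avoid these errors, but in general require several parameters to be sent to their limits in succession. The Solvability Complexity Index (SCI) [6] counts how many such limits a problem needs. One limit is the important threshold, since it means that accuracy can be obtained by increasing a single parameter.

Colbrook, Mezić and Stepanenko [1, Theorem 2.1] reached this threshold for measure-preserving maps with a known modulus of continuity. They showed that neither hypothesis can simply be deleted, and noted that a known resolvent bound can replace the first. For other maps, their algorithms use two limits if a modulus is known and three if it is not [1, Theorem 2.3]. Sorg obtained the same upper bounds on $L^p$ [7, 8]. On reproducing kernel Hilbert spaces, Boullé, Colbrook and Conradie gave a two-limit algorithm for the adjoint and ruled out one limit in general [9]. These results leave the following unanswered.

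**Question:** *Does dissipation itself force a second limit, or can the spectra of all sufficiently regular systems be learned in one?*

We show that one limit is enough as soon as the derivative is continuous. To our knowledge, this is the first one-limit theorem for these spectra that covers general dissipative maps without a resolvent bound. Two examples show what an algorithm must cope with.

**Example 1.1.** Let $F(x)=x/(2-x)$ on $[0,1]$. The function $(x/(1-x))^s$ is a square-integrable eigenfunction with eigenvalue $2^{-s}$ whenever $|\mathrm{Re}\,s|<1/2$. The Koopman operator and its inverse have norm $\sqrt2$, so the spectrum is the annulus $2^{-1/2}\le|z|\le2^{1/2}$. Its radii record the rates at which length is contracted and expanded. ■

**Example 1.2.** Take a diffeomorphism that is the identity outside a ball and a linear contraction near its center. Its Koopman spectral radius exceeds $1$. Switching the contraction off in a much smaller ball can make the spectral radius exactly $1$, without changing a given finite sample (Appendix B.5). Convergence therefore cannot come from certifying that each output is close to the spectrum. ■

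## Summary of Main Results

Let $(\mathcal X,d_{\mathcal X})$ be a compact metric space with a finite Borel measure $\omega$ of full support. Let $\Omega_{\mathcal X}$ be the set of continuous maps $F:\mathcal X\to\mathcal X$ for which $\mathcal K_Fg=g\circ F$ defines a bounded operator on $L^2(\mathcal X,\omega)$. We seek

$$\mathrm{Sp}_{\rm ap}(\mathcal K_F)=\{z\in\mathbb C:\nu(z)=0\},\qquad \nu(z)=\inf_{\|g\|=1}\|(\mathcal K_F-z)g\|,$$

with convergence in the Hausdorff metric. As in [1], each algorithm reads finitely many values of $F$, to an accuracy of its choice.

- **Theorem 2.1:** One limit suffices for all $C^1$ maps in $\Omega_{\mathcal X}$ on a compact connected manifold, subject to a condition at the boundary if there is one.
- **Theorem 2.3:** On connected metric spaces, a weak distortion estimate can replace measure preservation. The theorem also contains the positive part of [1, Theorem 2.1] on every $\mathcal X$.
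- **Theorem 2.4:** If the derivative may be discontinuous at one point, the worst-case probability of success is $0$. This improves the bound $1/2$ for interval maps in [1, Theorem 2.1], and it holds on every manifold.
- **Theorem 2.5:** Without the boundary condition, two limits can be necessary even for $C^\infty$ maps with known bounds on all derivatives.

## 2 Locating the Barrier

By a *manifold* we mean a compact connected smooth Riemannian manifold of dimension $d\ge1$, possibly with boundary, with its Riemannian distance and volume. We write $J=|\det DF|$. A map is *non-grazing* if each component of $\partial\mathcal X$ is mapped either into $\partial\mathcal X$ or into the interior. This is automatic on closed manifolds and on $[0,1]$. It also holds for all diffeomorphisms of $\mathcal X$, and whenever $F(\mathcal X)$ lies in the interior.

### Can we learn the spectra of dissipative systems?

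**Theorem 2.1.** *Let $\mathcal X$ be a manifold. There are deterministic algorithms $\Gamma_n$, using noisy values of $F$ at points fixed in advance, such that*

$$\lim_{n\to\infty}\Gamma_n(F)=\mathrm{Sp}_{\rm ap}(\mathcal K_F)\quad\text{for every non-grazing }C^1\text{ map }F\in\Omega_{\mathcal X}.$$

*Suppose, in addition, that $\mathcal X$ is closed and that we know a bound for $\|DF\|$ and $\|(DF)^{-1}\|$ and a modulus of continuity for $\log J$. Then each circle $|z|=r$ that misses $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ is certified to do so for all large $n$, and no other circle is ever certified.*

**No prior constants:** For convergence, the algorithms need only $\mathcal X$ and $\omega$. They use no derivative samples, Lipschitz constant, or bound on $\|\mathcal K_F\|$.

**The earlier interval barrier:** The class $\Omega_{[0,1]}$ in [1, Theorem 2.1] is described as consisting of smooth maps. The adversary constructed there has a derivative that oscillates at the endpoints. Theorem 2.1 shows that this loss of regularity is unavoidable. The impossibility statement would be false if smoothness were required on the closed interval, so it must be read as referring to the open interval.

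**Other $L^p$ spaces:** Let $1\le p<\infty$ and $M(z)=|z|^{2/p-1}z$, with $M(0)=0$. The Mazur map $g\mapsto M\circ g$ is a bijection $L^2\to L^p$ that preserves unit spheres and is uniformly continuous on bounded sets in both directions [10, Section 9.1]. It commutes with $\mathcal K_F$, and $M$ is multiplicative. The approximate point spectrum on $L^p$ is therefore $M(\mathrm{Sp}_{\rm ap}(\mathcal K_F))$, and our limit counts hold on all these spaces.

### What replaces measure preservation?

Let $h_k$ be the density of the pushforward $(F^k)_\#\omega$ with respect to $\omega$. Measure preservation means that $h_k=1$ for all $k$. We ask only that these densities vary subexponentially on very small balls, and we allow a time lag.

**Definition 2.2.** Fix moduli of continuity $\alpha_n$ and radii $\delta_n>0$. A map $F\in\Omega_{\mathcal X}$ is *tame* if there are an integer $m\ge0$ and numbers $C_n\ge1$ with $C_n^{1/n}\to1$ such that:

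- **(T1)** For all large $n$, $\alpha_n$ is a modulus of continuity for $F$.
- **(T2)** For all large $n$, all open balls $B$ of radius $\delta_n$ and all $0\le k\le2n$,
$$\operatorname*{ess\,sup}_B h_{k+m}\le C_n\operatorname*{ess\,inf}_B h_k.$$
- **(T3)** $\mathcal X$ is connected, or $F$ preserves $\omega$.

The numbers $m$ and $C_n$, and the meaning of "large", depend on $F$ and are not given to the algorithms.

**Theorem 2.3.** *For every choice of $(\alpha_n,\delta_n)$, there are deterministic algorithms with $\Gamma_n(F)\to\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ for all tame $F$. On the tame maps having a given modulus of continuity $\alpha$, they can be chosen so that also*

$$\nu(z)\le2^{-n}\qquad\text{for all }z\in\Gamma_n(F)\text{ and all }n.\tag{1}$$

**Recovering the measure-preserving case:** With $\alpha_n=\alpha$, every measure-preserving map with modulus $\alpha$ is tame. For these maps $\nu(z)=\mathrm{dist}(z,\mathrm{Sp}_{\rm ap}(\mathcal K_F))$ [1, proof of Theorem B.5], so (1) is exactly the error control of [1, Theorem 2.1].

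### One irregular point defeats every algorithm

Fix a point $p$ of a manifold $\mathcal X$ and $\delta>0$. Let $\Omega_{p,\delta}$ consist of the homeomorphisms $F$ of $\mathcal X$ with the following properties: $F$ is differentiable everywhere, $F$ restricts to a $C^\infty$ diffeomorphism of $\mathcal X\setminus\{p\}$, and both $F$ and $F^{-1}$ are $(1+\delta)$-Lipschitz.

**Theorem 2.4.** *(a) For every randomized sequence of algorithms $\{\Gamma_n\}$, there is $F\in\Omega_{p,\delta}$ with*

$$\mathbb P\Big(\lim_{n\to\infty}\Gamma_n(F)=\mathrm{Sp}_{\rm ap}(\mathcal K_F)\Big)=0.$$

*This holds even if a query at $x$ returns the exact orbit of $x$ and, for $x\ne p$, all derivatives of $F$ at $x$.*

*(b) On the $C^\infty$ diffeomorphisms in $\Omega_{p,\delta}$, no convergent deterministic sequence using values of $F$ can guarantee that $\Gamma_n(F)$ lies within distance $2^{-n}$ of $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ for every $n$.*

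**One adversary for many methods:** A random choice among countably many sequences is itself a randomized sequence. Hence a single $F$ defeats, almost surely, every member of any given countable list of methods.

### The boundary condition is needed

**Theorem 2.5.** *On the cylinder $(\mathbb R/\mathbb Z)\times[0,1]$ there is a family of $C^\infty$ maps in $\Omega_{\mathcal X}$, bounded in every $C^k$ norm, on which no deterministic sequence of algorithms converges to $\mathrm{Sp}_{\rm ap}(\mathcal K_F)$ for all inputs, even from exact values.*

The classes in Theorems 2.4(a) and 2.5 have known Lipschitz constants, so two limits suffice for them by [1, Theorem 2.3]. Their SCI is therefore exactly $2$. In the notation of [1], the problem in Theorem 2.1 lies in $\Delta_2^G\setminus\Sigma_1^G$.

## 3 Discussion

For non-grazing maps, neither dissipation nor the absence of known constants forces a second limit. A single discontinuity of the derivative does, and randomization then guarantees no positive chance of success.

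These results concern the number of limits and not the cost. Our algorithms use superexponentially many samples in $n$, and we do not propose them as practical methods. Theorem 2.4(b) excludes a uniform rate of convergence. The lower bound in [1] for measure-preserving homeomorphisms of the disk concerns maps that need not be differentiable, and we do not alter it. Two problems remain:

- How many snapshots does stage $n$ need under quantitative smoothness or hyperbolicity assumptions?
- Which classes of grazing maps can be handled in one limit?

## 4 Methods

For the *upper bounds*, we prove that the spectrum of a tame map is the product of a set of radii $R$ and a set of phases. The phases are recovered from greatest common divisors of near-return times. To find the radii, we take narrow bump observables $g_j$ and estimate two growth rates,

$$a_j\approx\big(\|\mathcal K_F^ng_j\|/\|g_j\|\big)^{1/n},\qquad b_j\approx\big(\|\mathcal K_F^{2n}g_j\|/\|\mathcal K_F^ng_j\|\big)^{1/n}.$$

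The central fact is that

$$\gamma_n(r)=\min_j\max\{r-a_j,\ b_j-r,\ 0\}\longrightarrow\mathrm{dist}(r,R).\tag{2}$$

This supplies a distance function without any estimate of the resolvent.

Several ingredients have precedents. The link between a circle missing the approximate point spectrum and the growth of orbits is due to Eisenberg and Hedlund [11, 12], and was developed by Batty and Tomilov [13]. Lemma B.2 is a quantitative Hilbert space form of it. Circular symmetry away from the unit circle is a theorem of Ridge [14], which we reprove in the form needed. Localizing approximate eigenvectors along orbits goes back to Mather and Mañé [15, 16]; see also [17, 18]. Powers of an operator are used to approximate spectral distance in [6]. Complete lists of local patches give spectral enclosures for band operators in [19, 20]. The local search that converts a distance function into a set follows [21], and the estimate in Appendix B.4 adapts the usual bounded distortion argument.

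For the *lower bounds*, we change the map only where the algorithm has not yet looked, as in [1] and in learning in the limit [22]. Success probabilities below $1/2$ were studied in the latter setting by Pitt [23]. To reach probability zero, we make the spectral radius the upper limit of a freely chosen sequence. Each term is placed where the algorithm's current output is unlikely to lie, at all scales simultaneously.

# Appendix of Supplementary Material

The proofs rest on four statements:

- **Theorem B.1:** An annulus free of spectrum forces a dichotomy in the growth of observables.
- **Theorem B.3:** The spectrum of a tame map factors into radii and phases.
- **Theorem B.5:** Both factors can be learned in one limit.
- **Theorem B.6:** Non-grazing $C^1$ maps are tame.

Appendices B.5 and B.6 contain the lower bounds.

## A Background

### A.1 Koopman operators

Full support is no restriction. The support of $\omega$ is invariant under every $F\in\Omega_{\mathcal X}$, and moving a noisy value to a nearest point of the support at most doubles its error. A modulus of continuity is a continuous increasing function vanishing at $0$.

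We write $\mathcal K=\mathcal K_F$, $\mathbb T$ for the unit circle, $\mathbb T_q$ for the $q$th roots of unity, and

$$R=\{|\lambda|:\lambda\in\mathrm{Sp}_{\rm ap}(\mathcal K)\},\qquad E_k(g)=\|\mathcal K^kg\|^2=\int|g|^2h_k\,d\omega.$$

Thus $h_0=1$, $\int h_k\,d\omega=\omega(\mathcal X)$ and $\|\mathcal K^k\|^2=\|h_k\|_\infty$. The function $\nu$ is $1$-Lipschitz. The compact set $\mathrm{Sp}_{\rm ap}(\mathcal K)$ contains $1$ and the boundary of the spectrum. Hence the spectral radius satisfies

$$\rho(F)=\max R=\lim_{k\to\infty}\|h_k\|_\infty^{1/(2k)}\ge1.$$

If $\|g_i\|=1$ and $(\mathcal K-\lambda)g_i\to0$, then $(\mathcal K^k-\lambda^k)g_i\to0$, so $E_k(g_i)\to|\lambda|^{2k}$. Integration against $|g_i|^2$ gives the following rule.

**Substitution rule.** *A non-strict linear inequality between finitely many $h_k$ that holds almost everywhere remains true when each $h_k$ is replaced by $r^{2k}$, for any $r\in R$.*

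### A.2 Algorithms

Deterministic algorithms are the general algorithms of [1, Definition A.3]. They make finitely many queries, and both the next query and the output are determined by the answers so far. Quantities depending only on $(\mathcal X,\omega)$ are treated as known. Our upper bounds hold for every choice of errors within the requested accuracy. Our lower bounds use exact answers, which are admissible at every accuracy.

A *randomized sequence* also has a seed, drawn from an arbitrary probability space and shared by all $n$. For each input and almost every seed, $\Gamma_n$ makes finitely many queries. Its queries and output are determined by the seed and the answers, and are measurable in the seed. This includes the coin-flipping model of [1, Definition A.12], as well as sampling from continuous distributions.

## B Statements and Proofs

### B.1 Spectral gaps and growth

**Theorem B.1.** *Let $F\in\Omega_{\mathcal X}$, and let $0<r_-<r_+$ satisfy $[r_-,r_+]\cap R=\emptyset$. There is a constant $A$ such that, for all $g\in L^2$ and $n\ge1$,*

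$$E_n(g)\le A\max\{r_-^{2n}E_0(g),\ r_+^{-2n}E_{2n}(g)\}.$$

We first treat a single circle.

**Lemma B.2.** *Let $r,s>0$, $n\ge1$ and $g\in L^2$. Assume one of the following:*

*(i) $\nu(z)\ge sr$ whenever $|z|=r$;*

*(ii) $\nu(z)\ge sr$ for one $z$ with $|z|=r$, and $g,\mathcal Kg,\dots,\mathcal K^{2n}g$ are pairwise orthogonal.*

*Then*
$$s^2(1+s^2)^{n-1}E_n(g)\le r^{2n}E_0(g)+r^{-2n}E_{2n}(g).$$

*Proof.* Put $T=\mathcal K/r$ and $t_j=\|T^jg\|^2$. For $0\le a<b\le2n$ and $\zeta\in\mathbb T$,

$$(T-\zeta)\sum_{j=a}^{b-1}\zeta^{-j-1}T^jg=\zeta^{-b}T^bg-\zeta^{-a}T^ag.$$

Take squared norms. In case (i), average over $\zeta$. In case (ii), set $\zeta=z/r$ and use orthogonality. Either way, $s^2\sum_{j=a}^{b-1}t_j\le t_a+t_b$.

Let $S_l=\sum_{|j-n|\le l}t_j$. Taking $a=n-l$ and $b=n+l$ gives $s^2S_{l-1}\le S_l-S_{l-1}$ for $1\le l\le n$. Hence $t_0+t_{2n}\ge s^2S_{n-1}\ge s^2(1+s^2)^{n-1}t_n$. □

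*Proof of Theorem B.1.* Choose $s>0$ with $\nu(z)\ge s|z|$ on the annulus $r_-\le|z|\le r_+$, and then $l$ with $s^2(1+s^2)^{l-1}\ge3$. Put $u_k=E_{kl}(g)$ and $w_\pm=r_\pm^{2l}$. Lemma B.2, applied to $\mathcal K^{kl}g$, gives

$$3u_{k+1}\le wu_k+w^{-1}u_{k+2}\qquad(w_-\le w\le w_+).$$

So $u_{k+1}\ge wu_k$ implies $u_{k+2}\ge2wu_{k+1}$. By induction,

$$u_{k+1}\ge w_-u_k\quad\Longrightarrow\quad u_{k+i+1}\ge\min\{2^iw_-,w_+\}\,u_{k+i}\quad\text{for all }i\ge0.\tag{3}$$

Fix $i_0$ with $2^{i_0}w_-\ge w_+$, and let $a=\lfloor n/l\rfloor$ and $b=\lceil2n/l\rceil$. If the premise of (3) fails for all $k<a$, then $u_a\le w_-^au_0$. Otherwise, (3) gives $u_b\ge(w_-/w_+)^{i_0}w_+^{b-a}u_a$.

Finally, $E_n(g)\le\|\mathcal K\|^{2l}u_a$ and $u_b\le\|\mathcal K\|^{2l}E_{2n}(g)$. Both $al$ and $(b-a)l$ differ from $n$ by at most $2l$, so the theorem follows. □

### B.2 The shape of the spectrum

Call $F$ *periodic* if some iterate $F^N$, $N\ge1$, is the identity. Write $\mathrm{per}(x)$ for the least period of a point, and set

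$$\Phi=\begin{cases}\bigcup_{x\in\mathcal X}\mathbb T_{\mathrm{per}(x)},&F\text{ periodic},\\ \mathbb T,&\text{otherwise}.\end{cases}$$

**Theorem B.3.** *If $F$ is tame, then $\mathrm{Sp}_{\rm ap}(\mathcal K)=\{r\zeta:r\in R,\ \zeta\in\Phi\}$.*

Let $P_n$ be the closed invariant set of points of period at most $2n$.

**Lemma B.4.** *The following hold for every $F\in\Omega_{\mathcal X}$.*

*(a) If the points of least period $q$ have positive measure, then $\mathbb T_q\subset\mathrm{Sp}_{\rm ap}(\mathcal K)$.*

*(b) Every real $r$ with $1<r<\rho(F)$ lies in $\mathrm{Sp}_{\rm ap}(\mathcal K)$.*

*(c) If $z\notin\mathrm{Sp}_{\rm ap}(\mathcal K)$, $r=|z|>0$ and $s=\nu(z)/r$, then for every $n\ge1$,*

$$s^2(1+s^2)^{n-1}h_n\le r^{2n}+r^{-2n}h_{2n}\quad\text{a.e. on }\mathcal X\setminus P_n.\tag{4}$$

*Proof.* (a) Cover the points of least period $q$ by countably many open sets $U$ with $U\cap F^{-k}U=\emptyset$ for $1\le k<q$. For one of them, $A=\{x\in U:F^qx=x\}$ has positive measure. Let $\tau(x)=\min\{k\ge0:F^kx\in A\}$. For $\zeta\in\mathbb T_q$, set $g=\zeta^{-\tau}$ where $\tau$ is finite and $g=0$ elsewhere. We have $\tau\circ F=\tau-1$ off $A$ and $\tau\circ F=q-1$ on $A$. Thus $\mathcal Kg=\zeta g$.

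(b) Suppose that $r>1$ and $\nu(r)>0$. For an indicator function $f$, the series $g=\sum_{k\ge0}r^{-k-1}\mathcal K^kf$ converges uniformly, and $(r-\mathcal K)g=f$. Its terms are non-negative, so

$$r^{-k-1}\|\mathcal K^kf\|\le\|g\|\le\|f\|/\nu(r).$$

Hence $\|h_k\|_\infty\le r^{2k+2}/\nu(r)^2$ and $\rho(F)\le r$.

(c) Cover $\mathcal X\setminus P_n$ by countably many open sets $U$ with $U\cap F^{-k}U=\emptyset$ for $1\le k\le2n$. For a Borel set $A\subset U$, the sets $F^{-k}A$, $0\le k\le2n$, are disjoint. Lemma B.2(ii) with $g=1_A$ gives (4) integrated over $A$, and $A$ is arbitrary. □

*Proof of Theorem B.3.* **Step 1: Symmetry off the unit circle.** Let $\lambda\in\mathrm{Sp}_{\rm ap}(\mathcal K)$ have modulus $r\notin\{0,1\}$, and take unit vectors with $(\mathcal K-\lambda)g_i\to0$. Suppose that some $z$ of modulus $r$ is not in $\mathrm{Sp}_{\rm ap}(\mathcal K)$.

Fix $n$ and put $N=(2n)!$. On $P_n$ we have $\mathcal K^Ng_i=g_i$. Since $\lambda^N\ne1$, it follows that $g_i1_{P_n}\to0$. Multiply (4) by $|g_i|^2$, integrate over $\mathcal X\setminus P_n$, and let $i\to\infty$. Each $h_k$ is bounded, so we obtain $s^2(1+s^2)^{n-1}\le2$. This is false for large $n$.

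**Step 2: Non-periodic maps.** By Step 1, it suffices to show that $\mathbb T\subset\mathrm{Sp}_{\rm ap}(\mathcal K)$. Suppose that $z\in\mathbb T$ is missing. Since $\mathrm{Sp}_{\rm ap}(\mathcal K)$ is closed, Lemma B.4(a) shows that only finitely many least periods occur with positive measure. So, for some $N$, the closed set $Y=\{x:F^Nx=x\}$ contains almost every periodic point. Its complement is open and non-empty, and thus has positive measure. By (4),

$$s^2(1+s^2)^{n-1}h_n\le1+h_{2n}\quad\text{a.e. on }\mathcal X\setminus Y,\text{ for all }n.\tag{5}$$

This is impossible if $F$ preserves $\omega$. It is also impossible if $\omega(Y)=0$, as integration over $\mathcal X$ shows.

By (T3), we may therefore assume that $\mathcal X$ is connected and $\omega(Y)>0$. The supports of $\omega|_Y$ and $\omega|_{\mathcal X\setminus Y}$ are non-empty closed sets covering $\mathcal X$, so they share a point $y$. Take $n$ large with $N\mid n+m$, and let $B$ be the ball of radius $\delta_n$ about $y$.

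For $A\subset Y$ we have $A\subset F^{-(n+m)}A$, so $h_{n+m}\ge1$ a.e. on $Y$. By (T2), $h_n\ge1/C_n$ a.e. on $B$. Applying (5) on $B\setminus Y$ gives

$$\|h_{2n}\|_\infty\ge s^2(1+s^2)^{n-1}/C_n-1.$$

Hence $\rho(F)>1$. Lemma B.4(b), Step 1 and closedness now give $\mathbb T\subset\mathrm{Sp}_{\rm ap}(\mathcal K)$, a contradiction.

**Step 3: Periodic maps.** If $F^N$ is the identity, then $\mathcal K^N=I$. So $R=\{1\}$ and every spectral point $\lambda$ has an eigenfunction $g$. At almost every $x$ with $g(x)\ne0$ we have $\lambda^{\mathrm{per}(x)}=1$, whence $\lambda\in\Phi$.

Conversely, let $x$ have least period $q$. There are only finitely many distinct iterates of $F$, so there are an open set $U\ni x$ and $c>0$ with

$$d_{\mathcal X}(F^ky,y)\ge c\qquad\text{for all }y\in U\text{ and all }k\text{ with }q\nmid k.\tag{6}$$

All least periods in $U$ are thus multiples of $q$, and one of them occurs with positive measure. Lemma B.4(a) gives $\mathbb T_q\subset\mathrm{Sp}_{\rm ap}(\mathcal K)$. □

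### B.3 An algorithm with one limit

We describe stage $n$. Put $\epsilon_n=n^{-n}$ and $t_+=\max\{t,0\}$.

**Observables.** Cover $\mathcal X$ by finitely many open balls $B_j$ of radius $\delta_n$ and centers $z_j$. Let $\varphi_j$ be the multiple of $(\delta_n-d_{\mathcal X}(\cdot,z_j))_+$ with integral $1$. The quantities to be estimated are

$$e_k^j=E_k(\sqrt{\varphi_j})=\int\varphi_j\circ F^k\,d\omega=\int\varphi_jh_k\,d\omega.$$

**Data.** Choose $0<\tau_n\le1/n$ so small that every map with modulus $\alpha_n$ satisfies

$$d_{\mathcal X}(x,y)\le2\tau_n\quad\Longrightarrow\quad d_{\mathcal X}(F^kx,F^ky)\le n^{-2}\quad(0\le k\le n^2).\tag{7}$$

Take a finite $\eta$-net $\{x_i\}$ and read values $y_i$ within $\eta$ of $F(x_i)$. Define $\hat F(x)=y_i$, where $x_i$ is the net point nearest to $x$, with ties broken by index. If $F$ has modulus $\alpha_n$, then

$$d_{\mathcal X}(\hat F^kx,F^kx)\le\Delta_k,\qquad\Delta_0=0,\quad\Delta_{k+1}=\eta+\alpha_n(\eta+\Delta_k).$$

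Each $\Delta_k$ tends to $0$ with $\eta$. Fix $\eta\le1/n$, independently of $F$, so that $\Delta_k\le\tau_n$ and $\omega(\mathcal X)\,\mathrm{Lip}(\varphi_j)\,\Delta_k\le\epsilon_n$ for all $j$ and all $k\le2n$. For $k=n,2n$, the integral $\hat e_k^j=\int\varphi_j\circ\hat F^k\,d\omega$ is a finite sum, and it lies within $\epsilon_n$ of $e_k^j$.

**Radii.** Set

$$U_j=\hat e_n^j+\epsilon_n,\quad V_j=(\hat e_{2n}^j-\epsilon_n)_+,\quad a_j=U_j^{1/(2n)},\quad b_j=(V_j/U_j)^{1/(2n)},$$

and define $\gamma_n$ on $[0,\infty)$ by the formula in (2). Whenever (T1) holds at stage $n$,

$$e_n^j\le U_j\le e_n^j+2\epsilon_n,\qquad e_{2n}^j-2\epsilon_n\le V_j\le e_{2n}^j.\tag{8}$$

For each $r\in\frac1n\mathbb Z\cap[0,1+\max_ja_j]$, let $r^*$ be whichever of $(r-\gamma_n(r))_+$ and $r+\gamma_n(r)$ has the smaller value of $\gamma_n$, taking the first in a tie. Let $R_n$ be the set of these points $r^*$.

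**Phases.** Let $T_i=\{1\le k\le n:d_{\mathcal X}(\hat F^kx_i,x_i)\le\tau_n\}$. Put $q_i=\gcd T_i$, or $q_i=n$ if $T_i$ is empty, and $\Phi_n=\bigcup_i\mathbb T_{q_i}$.

**Output.** $\Gamma_n(F)=\{r\zeta:r\in R_n,\ \zeta\in\Phi_n\}$.

**Theorem B.5.** *If $F$ is tame, then $\gamma_n\to\mathrm{dist}(\cdot,R)$ locally uniformly, $R_n\to R$, and $\Phi_n\to\Phi$. Moreover, at any stage $n$ at which (T1) and (T2) hold with $m=0$,*

$$\gamma_n(r)\le\kappa_nr\quad\text{for all }r\in R,\qquad\kappa_n=(2C_n^2)^{1/(2n)}-1.\tag{9}$$

*Proof.* We consider only stages at which (T1) and (T2) hold and $2n>m$.

**Step 1: No radius is missed.** Let $r\in R$ be positive, and suppose that $0<c<\gamma_n(r)$. Then every $j$ has $a_j<r-c$ or $b_j>r+c$. Since $(r-c)_+\le r^2/(r+c)$, (8) gives in both cases

$$e_n^j\le(r+c)^{-2n}(r^{4n}+e_{2n}^j).$$

The number $e_k^j$ is an average of $h_k$ over $B_j$. So (T2) gives $h_{n+m}\le C_ne_n^j$ and $e_{2n}^j\le C_nh_{2n-m}$ a.e. on $B_j$. The balls cover $\mathcal X$, and hence

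$$h_{n+m}\le C_n^2(r+c)^{-2n}(r^{4n}h_0+h_{2n-m})\quad\text{a.e.}$$

The substitution rule yields

$$(1+c/r)^{2n}\le C_n^2(r^{-2m}+r^{-4m}).$$

This proves $\gamma_n(r)\to0$, and it proves (9) for $r>0$.

If $0\in R$, then $\operatorname{ess\,inf}h_{2n-m}=0$ by the substitution rule. This essential infimum is zero on some $B_j$, where (T2) forces $h_{2n}=0$. Then $b_j=0$, and so $\gamma_n(0)=0$.

Since $\gamma_n$ is $1$-Lipschitz, we conclude that $\limsup_n\gamma_n(r)\le\mathrm{dist}(r,R)$ for every $r\ge0$.

**Step 2: No spurious radius persists.** Let $D=\mathrm{dist}(r,R)$. Suppose that $\gamma_n(r)\le c$ for infinitely many $n$, where $0<c<D$. For these $n$, choose $j$ with $a_j\ge r-c$ and $b_j\le r+c$, and omit the superscript $j$. Fix $r_+\in(r+c,r+D)$.

We claim that there are $r_*>0$ and $0<r_-<\min\{r_*,r_+\}$ such that $[r_-,r_+]\cap R=\emptyset$ and $e_n\ge r_*^{2n}/2$ for large $n$.

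- If $r>c$, take $r_*=r-c$ and $r_-\in((r-D)_+,r_*)$. By (8), $e_n\ge r_*^{2n}-2\epsilon_n$.
- If $r\le c$, then $[0,r_+]\cap R=\emptyset$. Take $r_*=\nu(0)>0$, so that $e_n\ge r_*^{2n}$, and any sufficiently small $r_-$.

Apply Theorem B.1 to $\sqrt{\varphi_j}$. The bound $e_n\le Ar_-^{2n}$ fails for large $n$, so $e_{2n}/e_n\ge r_+^{2n}/A$. On the other hand, (8) gives

$$\frac{e_{2n}}{e_n}\le(r+c)^{2n}\Big(1+\frac{2\epsilon_n}{e_n}\Big)+\frac{2\epsilon_n}{e_n}.$$

The ratio $\epsilon_n/e_n$ decays faster than any exponential, and $r+c<r_+$. This is a contradiction. Thus $\gamma_n\to\mathrm{dist}(\cdot,R)$ pointwise, and the common Lipschitz bound makes the convergence locally uniform.

**Step 3: From distances to sets.** The numbers $\max_ja_j$ are bounded, since $e_n^j\le\|\mathcal K\|^{2n}$. So all grid points and all candidates for $r^*$ lie in a fixed compact interval. Let $\xi_n\to0$ be the supremum of $|\gamma_n-\mathrm{dist}(\cdot,R)|$ on that interval.

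For each grid point $r$, one of the two candidates lies within $\xi_n$ of a point of $R$ nearest to $r$. Hence $\gamma_n(r^*)\le2\xi_n$ and $\mathrm{dist}(r^*,R)\le3\xi_n$.

Conversely, $\rho(F)-\max_ja_j\le\gamma_n(\rho(F))\to0$. So, for large $n$, each $r_0\in R$ is within $1/n$ of a grid point $r$. Then $|r^*-r_0|\le2/n+\xi_n$. This proves $R_n\to R$.

**Step 4: Phases of a periodic map.** For $1\le k\le n$ we have

$$F^kx_i=x_i\ \Longrightarrow\ k\in T_i\ \Longrightarrow\ d_{\mathcal X}(F^kx_i,x_i)\le2\tau_n.\tag{10}$$

Let $F^N$ be the identity and $n\ge N$. Then $q_i$ divides $\mathrm{per}(x_i)$, so $\Phi_n\subset\Phi$. If $q$ is a least period, take $U$ and $c$ from (6). For large $n$, the set $U$ contains some $x_i$ and $2\tau_n<c$, so $q\mid q_i$. There are finitely many least periods, and hence $\Phi_n=\Phi$ eventually.

**Step 5: Phases of a non-periodic map.** We first show that

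$$T_i\ne\emptyset\quad\Longrightarrow\quad d_{\mathcal X}(F^{q_i}x_i,x_i)\le2/n.\tag{11}$$

Pick $k_0\in T_i$. Modulo $k_0$, the non-empty sums of elements of $T_i$, with repetition allowed, form a subgroup containing $q_i$. Let $\sigma\equiv q_i\pmod{k_0}$ be such a sum with the fewest terms. Its non-empty partial sums are pairwise incongruent, so it has at most $k_0$ terms. As $\sigma$ is a positive multiple of $q_i$, we have $\sigma=q_i+lk_0\le k_0n$ with $0\le l\le n$.

By (7) and (10), $d_{\mathcal X}(F^{a+k}x_i,F^ax_i)\le n^{-2}$ for $k\in T_i$ and $a\le n^2$. Adding the terms of $\sigma$ one at a time gives $d_{\mathcal X}(F^\sigma x_i,x_i)\le1/n$. Adding $k_0$ to $q_i$ a total of $l$ times gives $d_{\mathcal X}(F^\sigma x_i,F^{q_i}x_i)\le1/n$. This proves (11).

Now fix $Q$. Since $F^{Q!}$ is not the identity, there are a non-empty open set $U$ and $c>0$ with $d_{\mathcal X}(F^ky,y)\ge c$ for $y\in U$ and $1\le k\le Q$. For large $n$, some $x_i$ lies in $U$. Then $q_i>Q$, either by (11) or because $q_i=n$. Thus $\max_iq_i\to\infty$ and $\Phi_n\to\mathbb T$. □

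*Proof of Theorem 2.3.* Convergence follows from Theorems B.3 and B.5.

For (1), we use the following fact from [1, proof of Theorem B.5, Step 1]. If a modulus of $F$ is known, then the minimal residuals over a fixed increasing sequence of finite dictionaries can be computed to any accuracy from finitely many samples, and they decrease to $\nu$ locally uniformly. We can therefore compute upper bounds $\nu_N\ge\nu$ that converge to $\nu$ locally uniformly.

Since $\Gamma_N(F)\to\mathrm{Sp}_{\rm ap}(\mathcal K)$, the maximum of $\nu_N$ over the finite set $\Gamma_N(F)$ tends to zero. At stage $n$, return $\Gamma_N(F)$ for the first $N\ge n$ at which this maximum is at most $2^{-n}$. □

### B.4 Continuously differentiable maps

**Theorem B.6.** *On a manifold, every non-grazing $C^1$ map $F\in\Omega_{\mathcal X}$ is tame for $\alpha_n(t)=nt$ and $\delta_n=n^{-n}$.*

*Proof.* The map is Lipschitz and $\mathcal X$ is connected, so only (T2) needs proof.

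**Step 1: The densities.** For a closed ball $A$,

$$\omega(A)\le\omega(F^{-1}(F(A)))\le\|\mathcal K\|^2\omega(F(A))\le\|\mathcal K\|^2\int_AJ\,d\omega.$$

By continuity, $J\ge\|\mathcal K\|^{-2}$ everywhere. In charts, $F$ therefore extends locally to a $C^1$ diffeomorphism between open subsets of $\mathbb R^d$. In particular, $F$ is locally injective and maps interior points to interior points. By change of variables, we may take

$$h_k(y)=\sum_{F^kx=y}\frac1{J_k(x)},\qquad J_k(x)=\prod_{i=0}^{k-1}J(F^ix).\tag{12}$$

Each of these functions is bounded, because local injectivity and compactness bound the number of preimages.

**Step 2: The boundary.** Let $S$ be the union of the boundary components that are mapped into the interior. At a point of $\partial\mathcal X\setminus S$, the local extension maps the boundary hyperplane into the boundary hyperplane. Its normal component then has positive normal derivative, so it preserves the two sides. Consequently, for every $x\notin S$, the map $F$ is bi-Lipschitz from a neighborhood of $x$ in $\mathcal X$ onto a neighborhood of $F(x)$ in $\mathcal X$.

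Let $m$ be the number of boundary components and $Z=F^m(\mathcal X)$. This set is compact and $F(Z)\subset Z$. We claim that $Z\cap S=\emptyset$. If $F^mx\in S$, then $x,\dots,F^mx$ all lie in $\partial\mathcal X$, and only the last lies in $S$. Two of these points belong to the same component. Each component outside $S$ is mapped into a single component, so the sequence of components cycles and never reaches $S$. This contradiction proves the claim.

By compactness, there are $\varrho>0$ and $L\ge1$ with two properties:

- $F$ is injective on every set of diameter at most $\varrho$.
- If $x\in Z$ and $d_{\mathcal X}(Fx,y')\le\varrho$, then $y'$ has a preimage $x'$ with $d_{\mathcal X}(x,x')\le L\,d_{\mathcal X}(Fx,y')$.

**Step 3: Distortion.** Put $t_n=2L^{2n}\delta_n\to0$, and take $n$ with $2t_n\le\varrho$. Let $k\le2n$ and $d_{\mathcal X}(y,y')\le2\delta_n$. Given $x\in Z$ with $F^kx=y$, pull $y'$ back along the orbit of $x$. This gives a point $x'$ with

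$$F^kx'=y',\qquad d_{\mathcal X}(F^ix,F^ix')\le t_n\quad(0\le i\le k).$$

The assignment $x\mapsto x'$ is injective. Indeed, two points with the same $x'$ have orbits that stay within $\varrho$ of each other and agree at time $k$. By backward induction, they agree at time $0$.

Let $\varpi$ be a modulus of continuity for $\log J$. Then $J_k(x')\le e^{2n\varpi(t_n)}J_k(x)$. Since $h_m$ vanishes off $Z$, (12) gives

$$h_{k+m}(y)=\sum_{x\in Z,\ F^kx=y}\frac{h_m(x)}{J_k(x)}\le C_nh_k(y'),\qquad C_n=(\sup h_m)\,e^{2n\varpi(t_n)}.$$

As $\varpi(t_n)\to0$, we have $C_n^{1/n}\to1$. □

*Proof of Theorem 2.1.* Theorems B.3, B.5 and B.6 give convergence of the algorithm in Appendix B.3, whose sample points do not depend on $F$.

If $\mathcal X$ is closed, then $m=0$ and $F$ is a covering map. Let $L\ge1$ be the known bound for $\|DF\|$ and $\|(DF)^{-1}\|$. Lifting a shortest geodesic from $y$ to $y'$ through $F^k$ gives the pairing $x\mapsto x'$ of Step 3 for every $n$, without reference to $\varrho$. So (T1) and (T2) hold for all $n\ge L$, with the known constant $C_n=e^{2n\varpi(t_n)}$.

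At these stages, certify the circle $|z|=r$ if $\gamma_n(r)>\kappa_nr$. By (9), this is never wrong. It eventually happens for each $r\notin R$, because $\kappa_n\to0$ and $\gamma_n(r)\to\mathrm{dist}(r,R)$. □

### B.5 Maps with one irregular point

Let $v:[0,\infty)\to[0,\infty)$ be smooth and vanish on $[0,1]$, with $|v'|\le1/2$. On the closed unit ball of $\mathbb R^d$, define

$$G_v(x)=e^{-v(u)}x,\qquad u=-\log|x|,\qquad G_v(0)=0.$$

This map acts by $u\mapsto u+v(u)$. It is a homeomorphism, a smooth diffeomorphism away from $0$, and the identity near the boundary. Its derivative is symmetric, with radial eigenvalue $e^{-v}(1+v')$ and tangential eigenvalues $e^{-v}$. Its Jacobian is thus $e^{-dv}(1+v')$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1,2)$ and equal to $1$ on $[4/3,5/3]$. Take coordinates centered at $p$ whose range contains $\{|x|<1,\ x_1\ge0\}$. For $i\ge1$, let $D_i$ be the closed ball with center $(2^{-i},0,\dots,0)$ and radius $4^{-i-1}$. These balls are disjoint.

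For a small $\beta>0$ and $c\in[0,\beta]^{\mathbb N}$, let $F_c$ act on $D_i$ as a translated and rescaled copy of $G_{v_i}$, where $v_i(u)=c_i\chi(u/i)$. Let $F_c$ be the identity elsewhere.

**Lemma B.7.** *(a) If $v$ has compact support, then the supremum of $1/|\det DG_v^k|$ grows subexponentially in $k$.*

*(b) If $\beta$ is small enough, then every $F_c$ lies in $\Omega_{p,\delta}$, and*
$$\rho(F_c)=\exp\Big(\frac d2\limsup_{i\to\infty}c_i\Big).$$

*Proof.* (a) Since $v\ge0$, its derivative vanishes wherever $v$ does, and there the Jacobian is $1$. Given $\epsilon>0$, compactness gives $\tau>0$ such that the Jacobian is at least $e^{-\epsilon}$ wherever $v<\tau$. Each step with $v\ge\tau$ increases $u$ by at least $\tau$. So the number of such steps is bounded uniformly over all orbits, and $1/|\det DG_v^k|\le C_\epsilon e^{\epsilon k}$.

(b) For finitely supported $c$, the map $F_c$ is a smooth diffeomorphism within $O(\beta)$ of the identity in $C^1$, uniformly in $c$. For small $\beta$, it is therefore bi-Lipschitz with constant $1+\delta$. This bound passes to general $c$ by uniform convergence. Each $F_c$ is a smooth diffeomorphism off $p$. It is differentiable at $p$ because $|F_c(x)-x|=O(|x|^2)$.

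We have $\|\mathcal K^k\|^2=\operatorname{ess\,sup}1/J_k$. The Riemannian and coordinate Jacobians of $F_c^k$ differ by a factor bounded above and below independently of $k$, so we may work in coordinates. Let $\bar c=\limsup c_i$.

Given $\epsilon>0$, we have $1/J\le e^{d\bar c+\epsilon}$ on all but finitely many of the invariant balls $D_i$. Part (a) applies to the others. Hence $\rho(F_c)^2\le e^{d\bar c}$.

Conversely, fix $k$ and let $i\ge6k\beta$. Points of $D_i$ with $4i/3<u<3i/2$ stay for $k$ steps in the region where $v_i=c_i$. At these points $1/J_k=e^{dkc_i}$. So the essential supremum of $1/J_k$ is at least $e^{dk\bar c}$, and $\rho(F_c)^2\ge e^{d\bar c}$. □

*Proof of Theorem 2.4.* **Step 1: Construction of the adversary.** The answer to a query in $D_i$ depends only on $c_i$. The answer to any other query does not depend on $c$. Let $Y_n(c)=\max\{|z|:z\in\Gamma_n(F_c)\}$. Hausdorff convergence to the spectrum implies $Y_n(c)\to\rho(F_c)$.

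Choose closed intervals $I_w\subset[1,e^{d\beta/2}]$, indexed by finite binary words, with lengths tending to zero. We require $I_{w0}$ and $I_{w1}$ to be disjoint and to lie in the interior of $I_w$. Let $\mathcal C$ be the resulting Cantor set. The *level* of $I_w$ is the length of $w$.

Start with $c^{(1)}=0$ and $N_0=0$. Given $c^{(n)}$, choose $N_n>N_{n-1}$ such that, with probability at least $1-1/n$, the run of $\Gamma_n$ on $F_{c^{(n)}}$ makes no query in $\bigcup_{i>N_n}D_i$.

Now descend the tree of intervals, always choosing a child that is no more likely than its sibling to contain $Y_n(c^{(n)})$. This determines a point $\rho_n\in\mathcal C$ such that

$$\mathbb P\big(Y_n(c^{(n)})\in I\big)\le2^{-k}\quad\text{for every }k,\text{ where }I\text{ is the level-}k\text{ interval containing }\rho_n.\tag{13}$$

Obtain $c^{(n+1)}$ from $c^{(n)}$ by setting entry $N_n+1$ equal to $(2/d)\log\rho_n$.

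Let $c$ be the entrywise limit. It agrees with $c^{(n)}$ up to index $N_n$. Running both inputs with the same seed gives

$$\mathbb P\big(Y_n(c)\ne Y_n(c^{(n)})\big)\le1/n.\tag{14}$$

**Step 2: The probability of success is zero.** By Lemma B.7, $\rho(F_c)=\limsup\rho_n$. This number is a cluster point of $(\rho_n)$ and belongs to $\mathcal C$. Fix $k$, and let $I$ be the level-$k$ interval containing $\rho(F_c)$. It contains this point in its interior, so $\rho_n\in I$ for infinitely many $n$. By Fatou's lemma, (13) and (14),

$$\mathbb P\big(Y_n(c)\to\rho(F_c)\big)\le\liminf_{n\to\infty}\mathbb P\big(Y_n(c)\in I\big)\le2^{-k}.$$

Since $k$ is arbitrary, part (a) follows.

**Step 3: No certified distance.** Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $F$ and $F_{(N)}$ be the identity outside $D_1$, and let them act on $D_1$ as copies of $G_v$ with

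$$v(u)=\beta\psi(u)\qquad\text{and}\qquad v(u)=\beta\psi(u)\big(1-\psi(u/N)\big),$$

respectively. For small $\beta$, these are all smooth diffeomorphisms in $\Omega_{p,\delta}$.

The map $F$ is a linear contraction near the center of $D_1$, so $\rho(F)\ge e^{d\beta/2}>1$. By Lemma B.7(a), $\rho(F_{(N)})=1$. For a convergent sequence, some $\Gamma_n(F)$ contains a point of modulus greater than $1+2^{-n}$. For large $N$, the maps $F$ and $F_{(N)}$ agree at all the points queried in that run. The same output is then returned for $F_{(N)}$, which proves (b). □

### B.6 Maps that graze the boundary

Represent $\theta\in\mathbb R/\mathbb Z$ in $[-1/2,1/2)$. Fix a smooth function $v_0\ge0$ on the circle that vanishes for $|\theta|\le1/8$ and is at least $1$ for $|\theta|\ge1/4$. For a binary sequence $a=(a_i)_{i\ge4}$, and with $\chi$ as above, set

$$v(\theta)=v_0(\theta)+\sum_{i\ge4}a_i2^{-i^2}\chi(2^i\theta),\qquad F_a(\theta,t)=\big(2\theta,\ e^{-v(\theta)}t\big).$$

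This family of maps of the cylinder is bounded in every $C^k$ norm. The Jacobian is $2e^{-v}$ and each point has at most two preimages, so $F_a\in\Omega_{\mathcal X}$. The circle $t=1$ is mapped partly into the boundary and partly into the interior.

**Lemma B.8.** *If $a$ has infinitely many ones, then $1/2\in R$. Otherwise, $R\cap(0,2^{-1/2})=\emptyset$.*

*Proof.* Let $W_n(\theta)$ be the minimum of the cost $\sum_{l=1}^nv(\theta_l)$ over all backward paths with $\theta_0=\theta$ and $2\theta_l\equiv\theta_{l-1}$. This function is continuous in $\theta$ and non-decreasing in $n$. Moreover,

$$F_a^n(\mathcal X)=\{(\theta,t):0\le t\le e^{-W_n(\theta)}\}.$$

By (12), $h_n\ge2^{-n}$ on this set and $h_n=0$ off it.

Suppose that $a$ has infinitely many ones. From $\theta=3/16$, the halving path $\theta_l=2^{-l}\theta$ costs $\sum_{i=4}^{n+3}a_i2^{-i^2}<1$. Any other path pays at least $1$ at its first departure from this one. So $W_{n+1}(3/16)>W_n(3/16)$ for infinitely many $n$.

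For these $n$, the set $F_a^n(\mathcal X)\setminus F_a^{n+1}(\mathcal X)$ has positive area. Its indicator $g$ satisfies $E_n(g)\ge2^{-n}E_0(g)$ and $E_{2n}(g)=0$. If $1/2\notin R$, Theorem B.1 with $r_-=1/2$ would give $2^{-n}\le A4^{-n}$ for all these $n$, which is false.

Suppose instead that $a$ has finitely many ones. Then $v=0$ on $[-2^{-N},2^{-N}]$ for some $N$. The halving path shows that all $W_n$ are bounded by some integer $M$. An optimal path therefore has at most $M$ indices $l\ge1$ with $|\theta_l|\ge1/4$. At every other index, $\theta_l=\theta_{l-1}/2$.

An optimal path of length $n_1=(M+1)(N+1)$ thus contains $N$ consecutive halvings. After these, it can continue to halve forever at no cost. So $W_k=W_{n_1}$ for all $k\ge n_1$, and hence

$$h_k\ge2^{-k}h_{n_1}/\|h_{n_1}\|_\infty\quad\text{a.e.}$$

For $r\in R$, the substitution rule gives $r^{2k}\ge2^{-k}r^{2n_1}/\|h_{n_1}\|_\infty$. Letting $k\to\infty$ shows that $r=0$ or $r^2\ge1/2$. □

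*Proof of Theorem 2.5.* Each value of $F_a$ depends on at most one entry of $a$. Suppose that $\Gamma_n$ converges on the whole family, and begin with $a=0$.

While $a$ has finitely many ones, Lemma B.8 gives arbitrarily large $n$ for which every point of $\Gamma_n(F_a)$ is at distance at least $1/10$ from the circle $|z|=1/2$. Choose such an $n$, larger than those chosen before. Then change to $1$ an entry of $a$ that lies beyond every entry read or changed so far, and repeat.

The limiting sequence has infinitely many ones, so its approximate point spectrum meets the circle $|z|=1/2$. Yet it produces all the chosen outputs, which stay at distance at least $1/10$ from that circle. This contradicts convergence. □
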